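# Finite Termination of the Feedback Method for Block-Iterative Image Reconstruction

Claude

*Autonomous unpublished manuscript*

***Abstract*—For inconsistent data, Byrne's feedback method replaces the data by projections of a limit cycle of a block-iterative algorithm and restarts from the same initial image. We show that, if the projection matrix has full row rank and the cycles are exact, feedback with BI-SMART reaches consistent data after finitely many restarts, for any choice of subsets. The number of restarts is bounded in terms of the matrix, the subsets, the step lengths, and the dynamic range of the data. The same holds for BI-EMML if the matrix is also in general position. For MART the rank condition is necessary, and under it the final image is strictly positive for almost all data.**

## I. Introduction

Let $P$ be a nonnegative $I$ by $J$ matrix with unit column sums and no zero row, and let $y>0$ be a vector of projection data. We call $y$ *consistent* if it lies in the cone $\mathcal C=\{Px:x\ge0\}$. Noise can move $y$ out of $\mathcal C$ even when $P$ has rank $I$, since the solutions of $y=Px$ may all have negative entries. One then usually minimizes $KL(Px,y)$ or $KL(y,Px)$, where $KL(a,b)=\sum_i [a_i\log(a_i/b_i)+b_i-a_i]$, by the SMART or the EMML algorithm, respectively [1].

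The block-iterative algorithms BI-SMART and BI-EMML [2]–[4] include MART [5] and, for balanced subsets, the ordered subset method [6]. For inconsistent data they are observed to approach a cycle of images. Byrne [2] proposed to compute new "pseudodata" from this cycle and to start again. Convergence of the successive data vectors is announced in [2] and studied in [7]. Two observations from simulations are left unexplained in [2]: the limit is often attained after only two or three restarts, and the resulting image is usually strictly positive. The second is surprising, because when $P$ has rank $I$ and $y$ is inconsistent, every minimizer of either $KL$ distance has zero entries.

We ask whether feedback is an infinite process at all. We show that, when $P$ has rank $I$, feedback with BI-SMART enters $\mathcal C$ after a bounded number of restarts, whatever the subsets. So does feedback with BI-EMML, if $P$ is also in general position (Theorem 1). For MART, and for BI-SMART under an independence condition within the subsets, the point of entry is interior to $\mathcal C$ for almost all $y$, so that the final image is positive (Theorem 2). To our knowledge, the earlier results on feedback are all asymptotic.

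The closest precedent is the theorem of Motzkin and Schoenberg [8] that reflections solve a system of linear inequalities in finitely many steps if its solution set has interior; see also Goffin [9]. More recent methods obtain finite convergence by adding a slowly vanishing overrelaxation or perturbation [10]–[12]. Feedback has no such device. It does overshoot, but obliquely, and by an amount that may be an arbitrarily small fraction of the step, so these results do not apply to it.

We do not prove that the inner iteration approaches a cycle. We work instead with a class of cycles that is never empty and contains every limit cycle.

## II. The Algorithms and Their Cycles

Partition $\{1,\dots,I\}$ into subsets $S^1,\dots,S^N$, and write $\sum^n$ for summation over $i\in S^n$. Choose step lengths $\gamma_n>0$ with $\gamma_n\sum^nP_{ij}\le1$ for all $j$. This allows both the rescaled and the unrescaled steps of [2]. Starting from $x^0>0$ and taking the subsets cyclically, BI-SMART multiplies the entry $z_j$ of the current image by

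$$\exp\Big[\gamma_n\sum\nolimits^nP_{ij}\log\frac{y_i}{(Pz)_i}\Big],\tag{1}$$

while BI-EMML multiplies it by

$$1+\gamma_n\sum\nolimits^nP_{ij}\Big(\frac{y_i}{(Pz)_i}-1\Big).\tag{2}$$

For consistent $y$ both algorithms converge to a solution, and BI-SMART converges to the solution minimizing $KL(x,x^0)$ [2]–[4].

Multiplying the equations in $S^n$ by $\gamma_n$ absorbs the step lengths. From now on, therefore, $\gamma_n=1$ and $\sum^nP_{ij}\le1$, and the columns of $P$ are nonzero but need not sum to one. Let $P_n$ be $P$ with the rows outside $S^n$ replaced by zero. Products and functions of vectors are taken entrywise, $|\cdot|$ is the Euclidean norm, and $\mathbf 1$ is the vector of ones.

Given $z^0\ge0$ with $Pz^0>0$, one *sweep* through the subsets produces $z^1,\dots,z^N$. Its *pseudodata* $y'$ and *residual* $\lambda$ are

$$y'_i=(Pz^{n-1})_i\quad(i\in S^n),\qquad \lambda=\log(y/y').\tag{3}$$

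Every multiplier lies between $\exp(-\max|\lambda_i|)$ and $\exp(\max|\lambda_i|)$, so the $z^n$ have a common support $G$. Let $\Gamma_j$ be the logarithm of the product of the $N$ multipliers of pixel $j$, which is defined even if $j\notin G$. By convexity of the exponential, (1) is at most (2). Hence, for either algorithm,

$$P^T\lambda\le\Gamma,\qquad \sum_j(z^N_j-z^0_j)\le\sum_i(y_i-y'_i).\tag{4}$$

The first relation is an equality for BI-SMART, and the second for BI-EMML.

For BI-SMART let $X$ be the closure of $\{x^0\exp(P^Tu):u\in\mathbb R^I\}$. For BI-EMML let $X$ be the nonnegative orthant. In both cases the iterates lie in $X$. We call a sweep an *admissible cycle* for $y$ if

$$z^0\in X,\qquad \Gamma\le0,\qquad \Gamma_j=0\ \text{ for } j\in G.\tag{5}$$

In particular $z^N=z^0$. The sign condition is that of a saturated equilibrium in population dynamics [13].

*Lemma 1:* For BI-SMART there is a constant $\kappa$, independent of $x^0$, such that $|z-x|\le\kappa|Pz-Px|$ for all $z,x\in X$.

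This is a form of the bound of Stewart [14] and Todd [15] on scaled projections, and we use Stewart's sign argument.

*Proof:* Otherwise there are positive vectors $z_\nu\ne x_\nu$, with $\log(z_\nu/x_\nu)$ in the range of $P^T$, such that $(z_\nu-x_\nu)/|z_\nu-x_\nu|\to d$ and $Pd=0$. Then $\langle d,\log(z_\nu/x_\nu)\rangle=0$. But for large $\nu$ every term of this inner product with $d_j\ne0$ is positive. ∎

*Lemma 2:* For either algorithm and any $y>0$:

(a) every limit cycle of the iteration started at $x^0$ is admissible;

(b) an admissible cycle exists;

(c) every admissible cycle satisfies

$$P^T\lambda\le0,\qquad KL(Px,y')\le KL(Px,y)\ \text{ for all }x\ge0,\tag{6}$$

and $\lambda=0$ if and only if $y$ is consistent.

Inequalities like (6) underlie Byrne's convergence analysis [3], [7], and we claim no novelty for part (c).

*Proof:* (a) Suppose the $N$ cyclic subsequences converge. The iterates are then bounded, so the multipliers are bounded away from zero. If some $y'_i$ tended to zero, a pixel with $P_{ij}>0$ would be multiplied in successive sweeps by factors tending to infinity, which is impossible. Thus the multipliers have finite positive limits, and the limit cycle is a sweep. A pixel with $\Gamma_j>0$ would diverge, and a pixel with $\Gamma_j<0$ tends to zero. This gives (5).

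(c) We have $KL(Px,y')-KL(Px,y)=\langle P^T\lambda,x\rangle-\sum_i(y_i-y_i')$, so (4) and (5) give (6). If $\lambda=0$, all multipliers equal one and $y=Pz^0$. If $y=Px$ with $x\geq 0$, then (6) gives $y'=y$.

(b) For BI-EMML put $\pi(z)=z$. For BI-SMART let $\pi(z)$ be the point of $X$ with $P\pi(z)=Pz$. It exists when $Pz>0$, by the theorem for consistent data, and it is unique and continuous by Lemma 1.

For small $\delta>0$ the compact convex set $D=\{z\ge0:\delta\le(Pz)_i\le1/\delta\text{ for all }i\}$ contains $\mathbf 1$. Apply Brouwer's theorem to the map sending $z$ to the point of $D$ nearest $z+\Gamma(\pi(z))$. We obtain $z\in D$ with $\langle\Gamma(\pi(z)),x-z\rangle\le0$ for all $x\in D$. We may replace $z$ by $\pi(z)$, since $\Gamma=P^T\lambda$ for BI-SMART. Taking $x=\mathbf 1$ and using (4),

$$\langle P^T\lambda,\mathbf 1\rangle\le\langle\Gamma,z\rangle\le\sum_jz_j(e^{\Gamma_j}-1)\le\sum_i(y_i-y'_i).$$

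That is, $KL(P\mathbf 1,y')\le KL(P\mathbf 1,y)$. So $y'$ lies in a compact subset of the open orthant that does not depend on $\delta$. Then $\lambda$ is bounded, and $Pz$ lies in such a set too. For small $\delta$ the bounds on $Pz$ in the definition of $D$ are therefore inactive at $z$, and the variational inequality reduces to (5). ∎

A *run* of the feedback method is a sequence $y^0=y,y^1,y^2,\dots$ in which $y^{k+1}$ is the pseudodata of an admissible cycle for $y^k$, with $x^0$ fixed throughout. When the inner iterations approach limit cycles, the method of [2] is a run. Once a run enters $\mathcal C$ it is constant. The *final image* is then the limit of the algorithm for these consistent data.

## III. Finite Termination

For a set $E$ of pixels, let $V_E\subset\mathbb R^I$ be spanned by the columns of $P_1,\dots,P_N$ with index in $E$. We say that $P$ is in *general position* if, for all disjoint $E$ and $H$, the columns of $P$ indexed by $H$ either are independent in $\mathbb R^I/V_E$ or span that space. The case $E=\emptyset$ is the full-rank property of [1].

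The condition is unaffected by our rescaling. For any partition it holds for almost every nonnegative matrix with unit column sums. Indeed, once the columns in $E$ are fixed, almost every choice of each further column avoids any given proper subspace.

*Theorem 1:* Let $P$ have rank $I$, and fix the subsets and step lengths. Use BI-SMART, or use BI-EMML and assume in addition that $P$ is in general position. For every $\Lambda\ge1$ there is an integer $K_0$, independent of $x^0$, such that $y^{K_0}$ is consistent for every run with $\max_iy_i\le\Lambda\min_iy_i$.

To see the overshoot, note that an admissible BI-SMART cycle with $\lambda\ne0$ satisfies

$$\langle\lambda,y\rangle>0,\qquad \langle\lambda,y'\rangle=-\sum_{n=1}^NKL(z^{n-1},z^n).\tag{7}$$

The hyperplane orthogonal to $\lambda$ supports $\mathcal C$, and the data cross it unless the cycle is a single image. We must show that they cannot go on crossing supporting hyperplanes while missing the cone. For this we first compare the size of a cycle with its pseudodata.

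Put $\theta=\lambda$ for BI-SMART and $\theta=e^\lambda-\mathbf 1$ for BI-EMML, and let $h^n=P_n^T\theta$. The multipliers are $\exp h^n_j$ and $1+h^n_j$, respectively. For small $\lambda$, uniformly in the data and the image,

$$\theta=\lambda+O(|\lambda|^2),\qquad \Gamma=P^T\theta+O(|\lambda|^2),\qquad z_j^n-z_j^{n-1}=z^0_jh^n_j\,(1+O(|\lambda|)).\tag{8}$$

*Lemma 3:* Under the hypotheses of Theorem 1 there are $\kappa,\eta_0>0$, independent of $y$ and $x^0$, such that every admissible cycle with $0<|\lambda|\le\eta_0$ satisfies

(a) $|z^0-x|\le\kappa|Pz^0-Px|$ for all $x\in X$;

(b) $\max_n|z^n-z^0|\le\kappa|y'-Px|$ for all $x\in\mathbb R^J$ supported in $G$.

*Proof:* (a) For BI-SMART this is Lemma 1. For BI-EMML, as there are finitely many supports, we need only consider a support $G$ that occurs with arbitrarily small $\lambda\ne0$. By (5) and (8), a limit point $u$ of $\lambda/|\lambda|$ satisfies $P^Tu\le0$, with equality on $G$.

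Suppose that $Pd=0$ and $d_j\ge0$ for $j\notin G$. Since $\langle P^Tu,d\rangle=0$, the vector $d$ is supported on columns orthogonal to $u$. These columns do not span $\mathbb R^I$, so they are independent and $d=0$. By compactness, $|d|\le\kappa|Pd|$ for all $d$ that are nonnegative off $G$. Take $d=x-z^0$.

(b) Write $\mu=\max_n|z^n-z^0|$. If the claim fails, there is a sequence of cycles with one support $G$, and of vectors $x$, along which $0\ne\lambda\to0$ and $|y'-Px|/\mu\to0$.

Adding to $x$ a null vector of $P$ supported in $G$, we make $z^0-x$ orthogonal to all such null vectors. Since $P(z^0-x)/\mu$ is bounded, so are the vectors $(z^n-x)/\mu$. Along a subsequence they have limits $\zeta^n$, supported in $G$, with

$$\zeta^N=\zeta^0,\qquad P_n\zeta^{n-1}=0,\qquad \max_n|\zeta^n-\zeta^0|=1.$$

Let $E\ne\emptyset$ be the set of $j$ for which $\zeta^n_j$ depends on $n$, and let $H=G\setminus E$. For each cycle of the sequence,

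$$0=\sum_n\langle\theta,P_n\zeta^{n-1}\rangle=\sum_{j\in G}T_j,\qquad T_j=\sum_nh^n_j\zeta_j^{n-1}.\tag{9}$$

For $j\in E$, (8) gives $h^n_j=(\mu/z^0_j)(\zeta^n_j-\zeta_j^{n-1}+o(1))$. Hence, eventually,

$$T_j=\frac{\mu}{z^0_j}\Big[-\frac12\sum_n(\zeta^n_j-\zeta^{n-1}_j)^2+o(1)\Big]\le-c\max_n|h^n_j|<0,$$

with $c>0$ fixed. For $j\in H$ we have $T_j=\zeta^0_j(P^T\theta)_j$. For BI-SMART this is zero, which contradicts (9).

For BI-EMML it is $O(|\lambda|^2)$, so (9) gives $h^n_j=O(|\lambda|^2)$ for $j\in E$. A limit point of $\theta/|\theta|$ is then orthogonal to $V_E$ and to the columns in $H$. By general position these columns are independent modulo $V_E$. The equation $\sum_nP_n\zeta^{n-1}=0$ now forces $\zeta^0_j=0$ on $H$. So $T_j=0$ on $H$, and (9) is again contradicted. ∎

*Proof of Theorem 1:* Consider a run whose first $K$ residuals $\lambda^k=\log(y^k/y^{k+1})$, $0\le k<K$, are nonzero. We must bound $K$. Denote the corresponding cycles by $z^{k,n}$, and define $G_k$, $\theta^k$, and $h^{k,n}$ accordingly.

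Scaling the data, $x^0$, and the cycles together, we may assume that $y$ lies in a fixed compact subset of the open orthant. The positive constants $c,C$, and those implied by $O(\cdot)$, depend only on $P$, the subsets, the step lengths, and $\Lambda$. They do not depend on the number $\eta\in(0,1)$ used below, which is fixed small enough in terms of them.

*Step 1: Geometric decay.* By (6) with $x=\mathbf 1$, all the $y^k$ lie in a fixed compact subset of the open orthant. The residuals are therefore bounded, the vectors $Pz^{k,0}$ lie in such a set as well, and $|Pz^{k,0}-y^{k+1}|=O(|\lambda^k|)$.

Since $P$ has rank $I$, the formula $\|v\|=\sum_j|(P^Tv)_j|$ defines a norm. It is additive on the cone $\{P^Tv\le0\}$, which contains every $\lambda^k$. Put

$$\rho^k=\log(y^k/y^K),\qquad \varepsilon_k=\|\rho^k\|=\sum_{l=k}^{K-1}\|\lambda^l\|,\qquad q_k=\varepsilon_{k+1}/\varepsilon_k.$$

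By (6), $KL(Pz^{k,0},y^K)\le KL(Pz^{k,0},y^{k+1})$. On our compact sets $KL$ is comparable to the squared distance. Hence $|Pz^{k,0}-y^K|=O(\|\lambda^k\|)$, and so $\varepsilon_{k+1}\le C(\varepsilon_k-\varepsilon_{k+1})$. Thus, for a constant $q<1$,

$$q_k\le q,\qquad |Pz^{k,0}-y^K|=O(\varepsilon_k).\tag{10}$$

After discarding a bounded number of restarts, we may assume that $\varepsilon_0\le\eta$. Lemma 3 then applies to all the cycles.

*Step 2: A reference image.* The sets $\bigcap_{l=k}^{K-1}G_l$ increase with $k$. They divide $\{0,\dots,K-1\}$ into at most $J+1$ intervals of constancy. It suffices to bound the length of one such interval $[a,b]$. Let $F$ be the intersection on this interval.

Put $w=z^{K-1,0}$, and let $x$ equal $w$ on $F$ and zero elsewhere. By (10) and Lemma 3(a), $|z^{l,0}-w|=O(\varepsilon_l)$ for every $l<K$. Each $j\notin F$ is missing from some $G_l$ with $l\ge b$. Consequently $|w-x|$ and $|Px-y^K|$ are $O(\varepsilon_b)$.

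For $a\le k<b$ we now have $F\subset G_k$ and $|y^{k+1}-Px|=O(\varepsilon_{k+1})$. Lemma 3(b) gives $|z^{k,n}-z^{k,0}|=O(\varepsilon_{k+1})$. It follows that $|Pz^{k,0}-Pw|=O(\varepsilon_{k+1})$, and Lemma 3(a) gives

$$|z^{k,n}-x|=O(\varepsilon_{k+1}).\tag{11}$$

The index $k+1$ is essential here, since $\varepsilon_{k+1}$ may be much smaller than $\varepsilon_k$. Combining (8) and (11),

$$z^{k,n}-z^{k,n-1}=x\,h^{k,n}+O(\eta\varepsilon_{k+1}),\qquad x\,h^{k,n}=O(\varepsilon_{k+1}).\tag{12}$$

*Step 3: A linear inequality.* Call $v=\sum_{l=a}^{b-1}c_l\theta^l$ a *test vector* if all $c_l\ge0$. By (8), (10), and additivity of the norm, $|v|$ is comparable to $\sum c_l\varepsilon_l$. By (5) and (8),

$$(P^Tv)_j\le C\eta|v|\ \text{ for all }j,\qquad |(P^Tv)_j|\le C\eta|v|\ \text{ for }j\in F.\tag{13}$$

Define the bilinear form

$$B(v,u)=\sum_jx_j\sum_{n'<n}(P_n^Tv)_j(P_{n'}^Tu)_j.$$

From (3) and (12),

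$$\langle v,y^{k+1}-Px\rangle=\langle P^Tv,z^{k,0}-x\rangle+B(v,\theta^k)+O(\eta\varepsilon_{k+1}|v|).$$

Since $z^{k,0}-x$ is nonnegative off $F$, (11) and (13) bound the first term on the right from above by $C\eta\varepsilon_{k+1}|v|$.

Fix an integer $r\ge1$ with $q^r\le\eta$, and put $b'=b-r$. We may assume $b'>a$. For $k<b'$ we have $\varepsilon_b\le\eta\varepsilon_{k+1}$. With $Y=\operatorname{diag}(y^K)$, this gives $y^{k+1}-Px=Y\rho^{k+1}+O(\eta\varepsilon_{k+1})$. Hence every test vector satisfies

$$\langle v,Y\rho^{k+1}\rangle\le B(v,\theta^k)+C\eta\varepsilon_{k+1}|v|,\qquad a\le k<b'.\tag{14}$$

*Step 4: Each restart selects a pixel.* For $a\le k<b'$, apply (14) to

$$v=\sum_{l=k+1}^{b-1}\theta^l=\rho^{k+1}+O(\eta\varepsilon_{k+1}).$$

We get $B(v,\theta^k)\ge c\varepsilon_{k+1}^2$. So there are a pixel $j=j(k)$ and indices $n,n'$ for which $U=|(P_n^Tv)_j|$ and $U'=|h_j^{k,n'}|$ satisfy

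$$x_jUU'\ge c\varepsilon_{k+1}^2.$$

As $U=O(\varepsilon_{k+1})$ and $U'=O(\varepsilon_k)$, we have $x_j\ge cq_k$. On the other hand, (10) and (12) give $x_jU=O(\varepsilon_{k+2})$ and $x_jU'=O(\varepsilon_{k+1})$. Multiplying the last display by $x_j$, we find $x_j\le Cq_{k+1}$. Thus, for a constant $C_1\ge1$,

$$q_k/C_1\le x_{j(k)}\le C_1q_{k+1},\qquad a\le k<b'.\tag{15}$$

*Step 5: The ratios must grow.* We sum (14) with geometric weights, an idea borrowed from Pringsheim's theorem and its use in Perron–Frobenius theory. Let $L\ge2$ and $a\le s\le b'-L$. Define $t$ by $t^L\varepsilon_{s+L}=\varepsilon_s$, so that $t\ge1/q$. Put

$$v=\sum_{i=0}^{L-1}t^i\theta^{s+i},\qquad R=\sum_{i=0}^{L-1}t^i\rho^{s+i+1},\qquad \sigma=\|R\|.$$

By additivity and the choice of $t$, we have $t\sigma=\sum_{i=0}^{L-1}t^i\varepsilon_{s+i}$. In particular $|v|=O(t\sigma)$. Since $\lambda^k=\rho^k-\rho^{k+1}$, summation by parts gives

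$$v=(t-1)R+\rho^s-t^L\rho^{s+L}+O(\eta t\sigma).$$

Multiplying (14) for $k=s+i$ by $t^i$ and adding, we obtain $\langle v,YR\rangle\le B(v,v)+C\eta t\sigma^2$. Moreover,

$$2B(v,v)=\sum_{j\in F}x_j\Big[(P^Tv)_j^2-\sum_n(P_n^Tv)_j^2\Big]\le C\eta t\sigma^2,$$

because $x_j|(P^Tv)_j|=O(\sigma)$ by (12), and $|(P^Tv)_j|=O(\eta t\sigma)$ by (13). Therefore

$$c(t-1)\sigma^2\le C\varepsilon_s\sigma+C\eta t\sigma^2.$$

Since $t-1\ge(1-q)t$, the last term can be absorbed. We conclude that

$$\sum_{i=0}^{L-1}t^i\varepsilon_{s+i}\le C_2\varepsilon_s,\tag{16}$$

where neither $C_2$ nor the choice of $\eta$ depends on $L$.

Now fix $L$ with $L-1\ge eC_2$. The arithmetic–geometric mean inequality, applied to the terms $1\le i\le L-1$ of (16), gives

$$\frac{\log\varepsilon_s+\log\varepsilon_{s+L}}2-\frac1{L-1}\sum_{i=1}^{L-1}\log\varepsilon_{s+i}\ge1.$$

The left side equals $\sum_{i=0}^{L-1}\big(\frac i{L-1}-\frac12\big)\log q_{s+i}$. So the inequality says that

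$$Q_{s+1}-Q_s\ge1,\qquad\text{where}\quad Q_s=\sum_{i=1}^{L-1}\alpha_i\log q_{s+i-1},\quad \alpha_i=\frac{i(L-i)}{2(L-1)}.\tag{17}$$

*Step 6: Counting pixels.* By (15), $q_k\le C_1^2q_{k+1}$ for $a\le k<b'$. Together with (17) this shows that, for $a\le s\le s'\le b'-L$,

$$\log q_{s'+L}-\log q_s\ge\frac{s'-s}{\sum_i\alpha_i}-4L\log C_1.$$

Hence there is a constant integer $M$ such that $q_{k'}>C_1^2q_{k+1}$ whenever $a\le k$ and $k+M\le k'<b'$. For such $k$ and $k'$, (15) gives $x_{j(k')}>x_{j(k)}$. The pixels $j(a),j(a+M),j(a+2M),\dots$ are therefore distinct. It follows that $b-a\le JM+r$, which bounds $K$. ∎

## IV. Positivity of the Final Image

In this section the algorithm is BI-SMART. Call a cycle, and its support $G$, *regular* if for each $n$ the rows of $P$ in $S^n$ are linearly independent when restricted to $G$.

Since $y'>0$, every MART cycle is regular. So is every cycle when the rows within each subset have disjoint supports. If all square submatrices of $P$ are nonsingular, regularity means that $|G|\ge\max_n|S^n|$.

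*Theorem 2:* Fix $P$, the subsets, the step lengths, and $x^0$. For all $y>0$ outside a set of Lebesgue measure zero, every BI-SMART run from $y$ that uses only regular cycles has the following properties.

(a) If $P$ has rank $I$, the run stops in the interior of $\mathcal C$, and its final image is strictly positive.

(b) If $P$ has rank less than $I$, the run never reaches consistent data.

In particular, feedback with MART terminates for all data if and only if $P$ has rank $I$.

*Proof:* Fix a regular support $G$, and let $A$ consist of the columns of $P$ in $G$. The space $\operatorname{range}A^T\times\ker A^T$ has dimension $I$. For $(s,\lambda)$ in this space, put $z^0=x^0e^s$ on $G$ and zero elsewhere, and put $z^n=z^{n-1}\exp(P_n^T\lambda)$. Define the real analytic maps

$$\Phi_G(s,\lambda)=\sum_nP_nz^{n-1},\qquad \Psi_G(s,\lambda)=e^\lambda\,\Phi_G(s,\lambda).$$

Every admissible cycle with support $G$ arises in this way, with $y'=\Phi_G$ and $y=\Psi_G$. Here we use (5) and the fact that $\operatorname{range}A^T$ is closed.

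We claim that the derivative of $\Phi_G$ at the origin is nonsingular. Let $\xi$ equal $x^0$ on $G$ and zero elsewhere, and extend $s$ by zero. If $(s,\lambda)$ is in the kernel of the derivative, then

$$P(\xi s)+\sum_{n'<n}P_n(\xi\,P_{n'}^T\lambda)=0.$$

Taking the inner product with $\lambda$ and using $A^T\lambda=0$ gives $\sum_{n,j}\xi_j(P_n^T\lambda)_j^2=0$. By regularity, $\lambda=0$. Then $P(\xi s)=0$ with $s\in\operatorname{range}A^T$, so $\sum_j\xi_js_j^2=0$ and $s=0$.

The Jacobian determinant of $\Phi_G$ is thus a nonzero analytic function, and $\Phi_G$ is a local diffeomorphism off a null set. Consequently $\Phi_G^{-1}$ takes null sets to null sets. So does the smooth map $\Psi_G$. Therefore the sets

$$Z_0=\partial\mathcal C,\qquad Z_{k+1}=\bigcup_{G\text{ regular}}\Psi_G\big(\Phi_G^{-1}(Z_k)\big)$$

are all null. If $y$ lies in none of them, no run through regular cycles meets $\partial\mathcal C$.

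When the rank is less than $I$, we have $\mathcal C=\partial\mathcal C$, which proves (b). When it is $I$, the run stops by Theorem 1, necessarily at an interior point $y^K$. Then $Px=y^K$ has a strictly positive solution. The solution minimizing $KL(x,x^0)$ is strictly positive as well, because $t\log t$ has slope $-\infty$ at zero. ∎

Some condition on the subsets is needed. For $N=1$ the cycle is a single image, and feedback takes inconsistent data to $\partial\mathcal C$ in one step.

The question is raised in [2] of which criterion feedback optimizes. For any BI-SMART run that stops at $y^K$, put $p=-\sum_{k<K}P^T\lambda^k\ge0$. The gradient of $KL(Px,y)$ at the final image is $P^T\log(y^K/y)=p$. By convexity, the final image minimizes

$$KL(Px,y)-\langle p,x\rangle.$$

In the original scaling, the terms of $KL$ in $S^n$ carry the weight $\gamma_n$. The linear term is a reward, and it is given only to pixels that vanished in some cycle. The vector $p$ is determined by the run and is not known in advance.

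## V. Examples and Limitations

The bound in Theorem 1 must depend on both $P$ and $\Lambda$. Take MART with the rescaled matrix

$$P=\begin{pmatrix}1&\omega\\ \omega&1\end{pmatrix},\qquad 0<\omega<1,$$

and put $\beta=-\log\omega$ and $\tau=\log(y_1/y_2)$. The data are consistent when $|\tau|\le\beta$. Otherwise an admissible cycle is supported on one pixel.

For $G=\{1\}$, equations (3) and (5) give $\lambda=(\tau-\beta)(\omega,-1)$, and $\Gamma_2\le0$ holds exactly when $\tau\ge\beta$. The case $G=\{2\}$ is symmetric. So for $\tau>\beta$ feedback acts by

$$\tau'=\beta-\omega(\tau-\beta),\tag{18}$$

and symmetrically for $\tau<-\beta$. For fixed $\omega$ the number of restarts grows like $\log\log\Lambda$. For fixed $\tau\ne0$ it is unbounded as $\omega\to1$. The example also shows how small the count can be. With $\omega=1/3$, one restart suffices for data ratios up to $3^7$, and two suffice up to $3^{25}$.

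Without the rank condition, feedback with the largest permitted steps need not even converge, so the convergence statement in [2] requires a qualification. For MART with the rescaled matrix $P=(1,1)^T$, each step solves its equation exactly, and feedback interchanges $y_1$ and $y_2$.

Something similar happens for the ordered subset method with any balanced partition, that is, for BI-EMML with $\sum^nP_{ij}=1$ for all $n$ and $j$. Then (2) gives

$$\sum\nolimits^{n+1}y'_i=\sum_jz_j^n=\sum\nolimits^ny_i,$$

with indices taken cyclically. Feedback rotates the subset totals, and it cannot converge unless they are equal.

Our results concern exact cycles, and the constants in Lemmas 1 and 3 come from compactness, so we have no numerical value for $K_0$. We do not know whether general position can be dropped for BI-EMML, or whether Theorem 2 extends to that algorithm.

## References

[1] C. L. Byrne, "Iterative image reconstruction algorithms based on cross-entropy minimization," *IEEE Trans. Image Processing*, vol. 2, pp. 96–103, 1993.

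[2] ——, "Block-iterative methods for image reconstruction from projections," *IEEE Trans. Image Processing*, vol. 5, pp. 792–794, 1996.

[3] ——, "Accelerating the EMML algorithm and related iterative algorithms by rescaled block-iterative methods," *IEEE Trans. Image Processing*, vol. 7, pp. 100–109, 1998.

[4] ——, "Choosing parameters in block-iterative or ordered subset reconstruction algorithms," *IEEE Trans. Image Processing*, vol. 14, pp. 321–327, 2005.

[5] R. Gordon, R. Bender, and G. T. Herman, "Algebraic reconstruction techniques (ART) for three-dimensional electron microscopy and x-ray photography," *J. Theoret. Biol.*, vol. 29, pp. 471–481, 1970.

[6] H. M. Hudson and R. S. Larkin, "Accelerated image reconstruction using ordered subsets of projection data," *IEEE Trans. Med. Imag.*, vol. 13, pp. 601–609, 1994.

[7] C. L. Byrne, "Convergent block-iterative algorithms for image reconstruction from inconsistent data," *IEEE Trans. Image Processing*, vol. 6, pp. 1296–1304, 1997.

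[8] T. S. Motzkin and I. J. Schoenberg, "The relaxation method for linear inequalities," *Canad. J. Math.*, vol. 6, pp. 393–404, 1954.

[9] J.-L. Goffin, "The relaxation method for solving systems of linear inequalities," *Math. Oper. Res.*, vol. 5, pp. 388–414, 1980.

[10] H. H. Bauschke, C. Wang, X. Wang, and J. Xu, "On the finite convergence of a projected cutter method," arXiv:1405.2877, 2014.

[11] V. I. Kolobov, S. Reich, and R. Zalas, "Finitely convergent iterative methods with overrelaxations revisited," arXiv:2102.00471, 2021.

[12] V. Guigues, R. Behling, and A. W. Henarejos, "Relaxed centralized circumcentered-reflection methods for convex feasibility: Convergence and finite termination," arXiv:2610.13713, 2026.

[13] J. Hofbauer, "An index theorem for dissipative semiflows," *Rocky Mountain J. Math.*, vol. 20, pp. 1017–1031, 1990.

[14] G. W. Stewart, "On scaled projections and pseudoinverses," *Linear Algebra Applic.*, vol. 112, pp. 189–193, 1989.

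[15] M. J. Todd, "A Dantzig–Wolfe-like variant of Karmarkar's interior-point linear programming algorithm," *Oper. Res.*, vol. 38, pp. 1006–1018, 1990.
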